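# Sharp bounds on the size of KKT sets in nonsmooth semi-infinite multiobjective optimization under metric subregularity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how small a set of candidates a necessary optimality condition can leave under metric subregularity. The problems are posed on the unit ball of $\mathbb R^n$ and have $m\le n$ objectives and arbitrarily many inequality and equality constraints. All functions are 1-Lipschitz, the objectives are 1-weakly convex, and the constraints are $\rho$-weakly convex, with $0\le\rho\le1$. The objectives are tilted by a common linear function whose gradient is uniform in the unit ball.

A local weak efficient solution at which the constraint residual is subregular with constant $\kappa\ge1$ satisfies a Karush-Kuhn-Tucker (KKT) condition with multipliers bounded by $2\kappa$. We prove that the set of all points satisfying this condition has mean $(m-1)$-dimensional Hausdorff measure at most
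$$C^n\big(\kappa^{n-m}+(\rho\kappa)^{n-m+1}\big),$$
where $C$ is an absolute constant. For $\kappa\ge4$, we construct problems with linear objectives and two equalities whose local weak efficient solutions attain this bound, up to a factor depending only on $n$. Hence no necessary condition has a better worst-case order. Examples show that finiteness can fail if the multiplier bound is dropped, or if weak convexity is replaced by Clarke regularity.

**Key words:** Optimality condition, semi-infinite programming, weak efficiency, metric subregularity, lower bound, Hausdorff measure

## INTRODUCTION

In a semi-infinite multiobjective program, finitely many objectives are minimized subject to a possibly infinite family of constraints; see [1] for background. Necessary conditions serve to reduce the feasible set to a small set of candidates. With $m$ objectives, one expects this set to have dimension $m-1$.

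Mordukhovich and Nghia [2] obtained KKT conditions for nonconvex semi-infinite programs, and Kanzi [3] treated nonsmooth mixed constraints. Mohammadi and Mordukhovich [4] derived multiplier rules under metric subregularity. Huy, Tinh, Tung and Oanh [5] admitted infinitely many nonsmooth, Clarke regular equalities $h_j=0$ and imposed directional metric subregularity on $\sup_j|h_j|$. These papers concern the existence of multipliers. The setting of [5] raises a further question. Subregularity permits redundant equalities, whose subgradients can be subtracted from each other with arbitrarily large multipliers. How many points does the KKT rule then accept, and how far can it be strengthened?

For semi-algebraic functions, Drusvyatskiy and Lewis [6] bounded the number of critical points under generic tilts. For lower-$C^2$ functions, they proved generic nondegeneracy [7]. Building on Ewald, Larman and Rogers [8] and Pavlica and Zajíček [9], Fu, Pokorný and Rataj [10] showed that the subdifferential graph of a difference of convex functions on $\mathbb R^n$ has locally finite $n$-dimensional Minkowski content. This is the closest earlier result, and it already gives local finiteness of the critical set of such a function for almost every tilt. Yomdin [11] and Lerario and Stecconi [12] bounded the topology of regular zero sets in terms of conditioning. For $C^1$ hypersurfaces, the sharp order in [12] is the $n$-th power of a condition number. These last results need differentiability and transversality, and both can fail in the setting of [5]. To our knowledge, the dependence of the size of the KKT set on the subregularity constant has not been determined.

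In this paper we determine it for weakly convex data, a Clarke regular class containing all convex functions and all functions with Lipschitz gradient. Under the normalization in the abstract, and for $\kappa\ge4$, the worst-case mean size has order
$$\kappa^{n-m}+(\rho\kappa)^{n-m+1}.$$
This holds both for the KKT set with multiplier bound $2\kappa$ and for the set of local weak efficient solutions with subregularity constant $\kappa$. The upper bound does not depend on the number of constraints, and two equalities suffice for the lower bound. For one objective and convex constraint functions, the order of the number of points is $\kappa^{n-1}$.

Section *Preliminaries* gives the definitions and a covering estimate. The latter adapts the method of [8, 10], which rests on the regions of Macbeath [13]. Section *Main results* contains the necessary condition, the two bounds and the examples.

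## PRELIMINARIES

$B$ and $U$ are the closed and open Euclidean unit balls of $\mathbb R^n$, and $\Sigma_m:=\{\alpha\in\mathbb R^m_+:\sum_k\alpha_k=1\}$. We write $f^0(x,e)$ and $\partial f(x)$ for the Clarke directional derivative and subdifferential. The letter $C$ denotes absolute constants, which may change between occurrences.

The Hausdorff measure $\mathcal H^s$ is defined through sums of $s$-th powers of diameters. Thus $\mathcal H^0$ counts points, and a ball of diameter 1 in $\mathbb R^s$ has $\mathcal H^s$-measure 1. For $N:B\to[0,\infty]$, the *mean* $\mathbb E N$ is the infimum of the integrals of its Borel majorants with respect to the uniform probability on $B$.

**Definition 2.1.** A function $f:U\to\mathbb R$ is *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex.

We use the following standard facts [14, 15].

**Proposition 2.1.**

(i) A $\rho$-weakly convex function $f$ is Clarke regular, and $p\in\partial f(x)$ if and only if
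$$f(z)\ge f(x)+\langle p,z-x\rangle-\tfrac\rho2\|z-x\|^2\quad\text{for all }z\in U.$$
A finite-valued supremum of $\rho$-weakly convex functions is $\rho$-weakly convex.

(ii) For locally Lipschitz functions, $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$, and $0\in\partial f(x)$ at a local minimizer. The subdifferential of a finite maximum lies in the convex hull of those of the active functions. The support function of $\partial f(x)$ is $f^0(x,\cdot)$.

(iii) If $\varphi_0:\mathbb R^n\to\mathbb R$ is convex, its Moreau envelope $\varphi(a):=\min_b\{\varphi_0(b)+\frac12\|a-b\|^2\}$ is convex with 1-Lipschitz gradient. Moreover, $x\in\partial\varphi_0(b)$ implies $\nabla\varphi(b+x)=x$.

**Definition 2.2.** Let $\varphi:\mathbb R^n\to\mathbb R$ be convex with 1-Lipschitz gradient, and let $0<\delta\le1$. Set
$$D_a(w):=\varphi(a+w)+\varphi(a-w)-2\varphi(a),\qquad M(a):=\{w\in B:D_a(w)\le\delta^2\}.$$

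The function $D_a$ is convex and even, and $0\le D_a(w)\le\|w\|^2$. Hence $M(a)$ is compact, convex and symmetric, with $\delta B\subset M(a)\subset B$. These sets share the familiar comparison property of Macbeath regions.

**Proposition 2.2.** *If $b\in a+\frac12M(a)$, then*
$$M(a)\subset3M(b),\qquad M(b)\subset2M(a),\qquad\|\nabla\varphi(b)-\nabla\varphi(a)\|\le\delta.$$

***Proof.*** After translating and subtracting an affine function, we may assume $a=0$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Then $\varphi\ge0$. Write $b=w/2$ with $w\in M(0)$, so that $2\varphi(b)\le\varphi(w)\le\delta^2$. The gradient estimate follows from
$$0\le\varphi(b-\nabla\varphi(b))\le\varphi(b)-\tfrac12\|\nabla\varphi(b)\|^2.$$

Let $y\in M(0)$. Since $b\pm y/2=(w\pm y)/2$, convexity gives
$$D_b(y/2)\le\varphi(w)+\tfrac12D_0(y)\le\tfrac32\delta^2.$$
Hence $D_b(y/3)\le\delta^2$.

Let $y\in M(b)$. Since $\pm\frac23y=\frac23(b\pm y)+\frac13(-w)$, we get
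$$D_0(2y/3)\le\tfrac23\big(2\varphi(b)+\delta^2+\varphi(-w)\big)\le\tfrac23\big(D_0(w)+\delta^2\big)\le\tfrac43\delta^2.$$
Hence $D_0(y/2)\le\delta^2$. □

The next estimate controls differences of subgradients. It gains a factor $1/\tau$ at points whose subdifferential contains a long segment.

**Proposition 2.3.** *Let $A\subset B$ be nonempty and $\psi:A\to\mathbb R$ be bounded. For $x\in A$, define the convex set*
$$Q(x):=\{q\in B:\psi(z)\ge\psi(x)+\langle q,z-x\rangle-\tfrac12\|z-x\|^2\ \ \forall z\in A\}.$$
*Fix $\tau\ge1$, $\ell\ge0$ and $0<\delta\le1$. For $v\in B$, let $S(v)$ be the set of $x\in A$ such that*
$$v/\tau\in2Q(x)-Q(x)+\delta B\quad\text{and}\quad\operatorname{diam}Q(x)\ge\ell.$$
*Then there is a Borel function $N$ such that each $S(v)$ is covered by $N(v)$ closed balls of radius $2\delta$, and*
$$\mathbb E N\le(392\tau)^n\min\{1,n/(\tau\ell)\}.$$
*The minimum is read as 1 when $\ell=0$.*

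***Proof.*** **Step 1.** Consider the finite convex function
$$\varphi_0(a):=\sup_{z\in A}\{\langle z,a\rangle-\psi(z)-\tfrac12\|z\|^2\}$$
and its Moreau envelope $\varphi$. If $q\in Q(x)$, the supremum for $a=x+q$ is attained at $z=x$. Thus $x\in\partial\varphi_0(x+q)$ and $\nabla\varphi(2x+q)=x$. In particular, $\varphi$ is affine on $2x+Q(x)$. We use the sets $M(a)$ of this function $\varphi$.

Call $c$ a *centre* if
$$c=2x+\tfrac14(q_1+q_2+q_3+q_4)$$
with $x\in A$, $q_1,\dots,q_4\in Q(x)$ and $\|q_3-q_4\|\ge\ell$. Then $\|c\|\le3$ and $\nabla\varphi(c)=x$. Both points $c\pm\frac14(q_r-q_s)$ lie in $2x+Q(x)$, so
$$\tfrac14(q_r-q_s)\in M(c)\quad\text{for all }r,s.\tag{1}$$

Choose a maximal family of centres $c_l$ for which the sets $c_l+\frac12M(c_l)$ are pairwise disjoint. Write $M_l:=M(c_l)$ and $x_l:=\nabla\varphi(c_l)$. The disjoint sets lie in $\frac72B$ and contain balls of radius $\delta/2$. Hence the family is finite, and
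$$\sum_l\operatorname{vol}M_l\le7^n\operatorname{vol}B.\tag{2}$$

**Step 2.** Let $x\in S(v)$. Choose $q_1,\dots,q_4\in Q(x)$ with $v/\tau\in2q_1-q_2+\delta B$ and $\|q_3-q_4\|\ge\ell$, and let $c$ be the corresponding centre. By (1),
$$2q_1-q_2-(c-2x)=(q_1-q_2)+\tfrac14\sum_{r=2}^4(q_1-q_r)\in7M(c).$$
Therefore $v/\tau\in c-2x+8M(c)$.

By maximality, $c+\frac12M(c)$ meets some $c_l+\frac12M_l$. Applying Proposition 2.2 twice at a common point gives
$$M(c)\subset6M_l,\qquad c-c_l\in\tfrac72M_l,\qquad\|x-x_l\|\le2\delta.$$
The last inequality implies $2(x-x_l)\in4M_l$. Since $48+\frac72+4\le56$,
$$v/\tau\in E_l:=c_l-2x_l+56M_l.$$
So $S(v)$ is covered by the balls $x_l+2\delta B$ for which $v/\tau\in E_l$. Let $N(v)$ be the number of these indices $l$. Then
$$\mathbb E N=\frac{\tau^n}{\operatorname{vol}B}\sum_l\operatorname{vol}(E_l\cap\tau^{-1}B).\tag{3}$$
By (2), this is at most $(392\tau)^n$.

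**Step 3.** Suppose $\ell>0$. By (1), $E_l$ contains a segment of length $2\ell$ whose midpoint is its centre of symmetry. By the Brunn-Minkowski inequality and symmetry, the central section has the largest $(n-1)$-volume among the sections of $E_l$ orthogonal to this segment. Call this volume $\omega$.

The double cone over that section gives $\operatorname{vol}E_l\ge2\ell\omega/n$. As $\tau^{-1}B$ lies in a slab of width $2/\tau$ orthogonal to the segment,
$$\operatorname{vol}(E_l\cap\tau^{-1}B)\le\frac{2\omega}\tau\le\frac n{\tau\ell}\operatorname{vol}E_l.$$
Substituting in (3) and using (2) finishes the proof. □

## MAIN RESULTS

Let $1\le m\le n$. For $v\in B$, consider
$$(P_v)\qquad\min_{x\in U}\ \big(f_k(x)-\langle v,x\rangle\big)_{k=1}^m\quad\text{s.t.}\quad\begin{cases}g_i(x)\le0,&i\in I,\\h_j(x)=0,&j\in J.\end{cases}$$
The index sets are arbitrary, and the feasible set $\Omega\subset U$ is assumed nonempty. For $0\le\rho\le1$ we use the following assumption.

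$(A_\rho)$ *All $f_k,g_i,h_j$ are 1-Lipschitz on $U$. The $f_k$ are 1-weakly convex, and the $g_i,h_j$ are $\rho$-weakly convex.*

Any data with common Lipschitz and weak convexity constants on a ball can be rescaled to this form. The set $\Omega$ need not be convex even for $\rho=0$, because of the equalities. Put
$$G^+:=\max\{0,\sup_ig_i\},\qquad H^\pm:=\max\{0,\sup_j(\pm h_j)\},\qquad R:=\max\{G^+,H^+,H^-\}.$$
Under $(A_\rho)$ these functions are finite, 1-Lipschitz and zero on $\Omega$, and $G^+,H^+$ are $\rho$-weakly convex.

**Definition 3.1.** Let $x\in\Omega$.

(i) $x$ is a *local weak efficient solution* of $(P_v)$ if no nearby feasible point makes all $m$ objectives strictly smaller.

(ii) $x$ is *$\kappa$-subregular* if $\operatorname{dist}(y,\Omega)\le\kappa R(y)$ for all $y$ near $x$.

The set of points with both properties is denoted by $LW_\kappa(v)$.

The neighbourhood in (ii) may depend on $x$. When $I=\varnothing$, (ii) holds for some $\kappa$ exactly when the residual $\sup_j|h_j|$ of [5] is directionally subregular in every direction, by compactness of the unit sphere. When inequalities are present, we include them in the residual instead of requiring a strictly feasible direction as in [5].

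**Definition 3.2.** $K_\Lambda(v)$ is the set of $x\in\Omega$ for which there are $\alpha\in\Sigma_m$ and $\beta,\gamma^+,\gamma^-\ge0$ with $\beta+\gamma^++\gamma^-\le\Lambda$ and
$$v\in\sum_{k=1}^m\alpha_k\partial f_k(x)+\beta\,\partial G^+(x)+\gamma^+\partial H^+(x)-\gamma^-\partial H^+(x).\tag{4}$$

**Remark 3.1.** Let $I(x):=\{i:g_i(x)=0\}$. The KKT rule of [5, Theorem 3.2] for $(P_v)$ is
$$v\in\sum_k\alpha_k\partial f_k(x)+\sum_{i\in I(x)}\beta_i\partial g_i(x)+\sum_j\gamma_j\big(\partial h_j(x)\cup-\partial h_j(x)\big),\tag{5}$$
with $\alpha\in\Sigma_m$ and finitely many nonzero $\beta_i,\gamma_j\ge0$. By Proposition 2.1(i),
$$\operatorname{conv}\Big(\{0\}\cup\bigcup_{i\in I(x)}\partial g_i(x)\Big)\subset\partial G^+(x),\qquad\operatorname{conv}\Big(\{0\}\cup\bigcup_j\partial h_j(x)\Big)\subset\partial H^+(x).$$
Hence every feasible point satisfying (5) with $\sum\beta_i+\sum\gamma_j\le\Lambda$ lies in $K_\Lambda(v)$, and our upper bound applies to these points too.

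Equality in the two inclusions is the Pshenichnyi-Levin-Valadier (PLV) property of $G^+$ and $H^+$. Under it, (4) is a rule with finitely many multipliers in which an equality may be used with both signs. Our theorems do not need this property.

We first record that (4) is a necessary condition. The argument is Clarke's exact penalization [14], together with an estimate for $H^-$.

**Theorem 3.1.** *Under $(A_\rho)$, one has $LW_\kappa(v)\subset K_{2\kappa}(v)$ for all $v\in B$ and $\kappa>0$.*

***Proof.*** Let $x\in LW_\kappa(v)$ and
$$\Theta(y):=\max_k\{f_k(y)-f_k(x)\}-\langle v,y-x\rangle.$$
This function is 2-Lipschitz, zero at $x$, and nonnegative on $\Omega$ near $x$. Comparing $y$ with a nearest feasible point gives $\Theta(y)+2\kappa R(y)\ge0$ for $y$ near $x$. By Proposition 2.1(ii), for some $\alpha\in\Sigma_m$,
$$v\in\sum_k\alpha_k\partial f_k(x)+2\kappa\operatorname{conv}\big(\partial G^+(x)\cup\partial H^+(x)\cup\partial H^-(x)\big).$$

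It remains to show that $\partial H^-(x)\subset-\partial H^+(x)$. Let $h$ be some $h_j$ or the zero function, and let $\|e\|=1$. The function $r\mapsto h(y+re)+r^2/2$ is convex, and $h(y)\ge-\|y-x\|$. So, for $y$ near $x$ and small $s,t>0$,
$$\frac{h(y)-h(y+te)}t\le\frac{h(y-se)-h(y)}s+\frac{s+t}2\le\frac{H^+(y-se)+\|y-x\|}s+\frac{s+t}2.$$
The last expression is independent of $h$, so it also bounds $(H^-(y+te)-H^-(y))/t$. Letting first $(y,t)\to(x,0)$ and then $s\to0$, we obtain
$$(H^-)^0(x,e)\le(H^+)^0(x,-e).$$
This inequality between support functions gives the inclusion. □

The upper bound requires no constraint qualification.

**Theorem 3.2.** *Under $(A_\rho)$, for every $\Lambda\ge1$,*
$$\mathbb E\,\mathcal H^{m-1}(K_\Lambda(v))\le C^n\big(\Lambda^{n-m}+(\rho\Lambda)^{n-m+1}\big).$$

***Proof.*** **Step 1.** For $x\in\Omega$, let $W(x):=\operatorname{conv}(\partial G^+(x)\cup\partial H^+(x))$. Then $0\in W(x)\subset B$. Since $G^+$ and $H^+$ vanish on $\Omega$,
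$$\langle a,z-x\rangle\le\tfrac\rho2\|z-x\|^2\quad\text{for }a\in W(x),\ z\in\Omega.\tag{6}$$
If $x\in K_\Lambda(v)$, then
$$v=\sum_k\alpha_kp_k+\Lambda(a-b)\tag{7}$$
for some $\alpha\in\Sigma_m$, $p_k\in\partial f_k(x)$ and $a,b\in W(x)$.

Split $\Omega$ into
$$\Omega_1:=\{x\in\Omega:W(x)\not\subset\rho B\},\qquad\Omega_2:=\Omega\setminus\Omega_1.$$
We treat the two parts separately, using $(\sigma,\ell)=(1,\frac12)$ for $\Omega_1$ and $(\sigma,\ell)=(\rho,0)$ for $\Omega_2$. In either case put $\tau:=1+\sigma\Lambda$ and
$$V(x):=\{a\in\sigma B:\langle a,z-x\rangle\le\tfrac\sigma2\|z-x\|^2\ \ \forall z\in\Omega\}.$$
On the part under consideration, $W(x)\subset V(x)$. On $\Omega_1$, the set $V(x)$ also contains a unit vector. Indeed, take $a\in W(x)$ with $\|a\|>\rho$ and divide (6) by $\|a\|$.

**Step 2.** Let $0<\delta\le1/(1+\Lambda)$, so that $\tau\delta\le1$. Choose a maximal $\tau\delta$-separated set $\Gamma\subset\Sigma_m$ in the $\ell_1$-norm. A volume comparison in the affine hull of $\Sigma_m$ gives
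$$\#\Gamma\le\Big(1+\frac4{\tau\delta}\Big)^{m-1}\le\Big(\frac5{\tau\delta}\Big)^{m-1}.\tag{8}$$
For $\alpha'\in\Gamma$, let $Q_{\alpha'}$ and $S_{\alpha'}$ be the sets of Proposition 2.3 for $A=\Omega$ and $\psi=\tau^{-1}\sum_k\alpha'_kf_k$.

Suppose that $x$ belongs to the part under consideration and satisfies (7). Take $\alpha'\in\Gamma$ with $\|\alpha-\alpha'\|_1\le\tau\delta$, and define
$$q(w):=\tau^{-1}\Big(\sum_k\alpha'_kp_k+\Lambda w\Big),\qquad w\in V(x).$$
Then $\|q(w)\|\le1$. Weak convexity of the $f_k$ and the definition of $V(x)$ give, for $z\in\Omega$,
$$\tau\psi(z)\ge\tau\psi(x)+\tau\langle q(w),z-x\rangle-\tfrac12(1+\sigma\Lambda)\|z-x\|^2.$$
Thus $q(w)\in Q_{\alpha'}(x)$. On $\Omega_1$, comparing $w=0$ with a unit vector of $V(x)$ shows that
$$\operatorname{diam}Q_{\alpha'}(x)\ge\frac\Lambda{1+\Lambda}\ge\frac12.$$
Finally, (7) gives
$$\frac v\tau\in2\,\frac{q(a)+q(0)}2-q(b)+\delta B.$$
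Hence $x\in S_{\alpha'}(v)$.

**Step 3.** Apply Proposition 2.3 for every $\alpha'\in\Gamma$ and for both parts. By (8), $K_\Lambda(v)$ is covered by $N_\delta(v)$ balls of radius $2\delta$, where $N_\delta$ is Borel and
$$(4\delta)^{m-1}\,\mathbb E N_\delta\le392^n\,20^{m-1}\Big(2n(1+\Lambda)^{n-m}+(1+\rho\Lambda)^{n-m+1}\Big).\tag{9}$$
Along any sequence $\delta\to0$,
$$\mathcal H^{m-1}(K_\Lambda(v))\le\liminf\,(4\delta)^{m-1}N_\delta(v).$$
By Fatou's lemma, the mean is at most the right side of (9). Since $m\le n$ and $\Lambda\ge1$, this has the stated form. □

We now show that both terms in the bound are attained by actual solutions.

**Theorem 3.3.** *Let $1\le m\le n$, $0\le\rho\le1$ and $\kappa\ge4$. There is a problem satisfying $(A_\rho)$, with linear objectives, no inequalities and two equalities, such that $LW_\kappa(v)=\Omega$ whenever $\|v\|\le1/m$, and*
$$\mathcal H^{m-1}(\Omega)\ge\max\big\{(\kappa/8)^{n-m},\ (\rho\kappa/16)^{n-m+1}\big\}.\tag{10}$$

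***Proof.*** **Step 1.** Put $\nu:=n-m+1$ and write $x=(y,t)\in\mathbb R^\nu\times\mathbb R^{m-1}$. Let $0<\theta\le1$. Let $Z\subset\mathbb R^\nu$ be a nonempty finite set of points of norm at most $\frac12$, with mutual distances at least $\theta$. For $j=0,1$, define
$$u_j(y):=\max_{z\in Z}\Big\{\langle z,y\rangle-\tfrac12\|z\|^2+\tfrac{j\theta}2\|y-z\|\Big\}.$$
Both functions are convex and 1-Lipschitz, and
$$u_j(y)-\tfrac12\|y\|^2=\tfrac12\max_{z\in Z}\big\{j\theta\|y-z\|-\|y-z\|^2\big\}.$$
By the separation of $Z$, the right side vanishes on $Z$. For $j=0$, the maximum is attained at a point of $Z$ nearest to $y$. Using the same point for $j=1$ gives
$$u_1(y)-u_0(y)\ge\tfrac\theta2\operatorname{dist}(y,Z).\tag{11}$$

**Step 2.** We make two choices of $Z$ and of the equalities.

(a) Let $\theta:=4/\kappa$. A maximal $\theta$-separated subset of the ball of radius $\frac12$ in $\mathbb R^{\nu-1}$ has at least $(2\theta)^{-(\nu-1)}=(\kappa/8)^{n-m}$ points. Lift it to a hemisphere of radius $\frac12$ in $\mathbb R^\nu$, and call the result $Z$. Distances do not decrease. Set
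$$h_j(y,t):=u_j(y)-\tfrac18.$$
These functions are convex and 1-Lipschitz.

(b) If $\rho\kappa\ge8$, let $\theta:=8/(\rho\kappa)$. Let $Z$ be a maximal $\theta$-separated subset of the ball of radius $\frac12$ in $\mathbb R^\nu$. It has at least $(\rho\kappa/16)^\nu$ points. Set
$$h_j(y,t):=\tfrac\rho2\big(u_j(y)-\tfrac12\|y\|^2\big).$$
These functions are $\rho$-weakly convex and 1-Lipschitz on $U$.

In both cases $h_0=h_1=0$ on $Z\times\mathbb R^{m-1}$, and (11) yields
$$\operatorname{dist}(y,Z)\le\tfrac\kappa2\big(h_1(x)-h_0(x)\big)\le\kappa R(x).\tag{12}$$
Therefore $\Omega=(Z\times\mathbb R^{m-1})\cap U$, and every feasible point is $\kappa$-subregular. Since $\Omega$ contains $Z\times\{t:\|t\|\le\frac12\}$, we have $\mathcal H^{m-1}(\Omega)\ge\#Z$.

If $\rho\kappa\ge8$, the choice with the larger $Z$ satisfies (10). Otherwise the second number in (10) is less than 1, and (a) suffices.

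**Step 3.** For $m=1$, take $f_1=0$. Every feasible point is isolated, and so is a local solution.

For $m\ge2$, let $\xi_1,\dots,\xi_m$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{m-1}$, and put $f_k(y,t):=\langle\xi_k,t\rangle$. The simplex contains the ball of radius $1/(m-1)$ about the origin. Hence, if $v=(v',v'')$ and $\|v\|\le1/m$, then $v''=\sum_k\alpha_k\xi_k$ for some $\alpha\in\Sigma_m$. The function $\sum_k\alpha_k(f_k-\langle v,\cdot\rangle)$ is then locally constant on $\Omega$. So no feasible point has nearby feasible points improving all objectives. □

**Corollary 3.1.** *Let $1\le m\le n$, $0\le\rho\le1$, $\kappa\ge4$, and $\Phi:=\kappa^{n-m}+(\rho\kappa)^{n-m+1}$. With suprema taken over all problems satisfying $(A_\rho)$,*
$$\frac\Phi{2(16m)^n}\le\sup\mathbb E\,\mathcal H^{m-1}(LW_\kappa(v))\le\sup\mathbb E\,\mathcal H^{m-1}(K_{2\kappa}(v))\le C^n\Phi.$$

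***Proof.*** Combine Theorems 3.1–3.3, noting that $\|v\|\le1/m$ has probability $m^{-n}$. □

**Remark 3.2.** Any necessary condition valid at $\kappa$-subregular points must accept all of $LW_\kappa(v)$, whatever derivatives or subdifferentials it uses. Hence it can improve the worst-case bound for (4) only by a factor depending on $n$.

The problems of Theorem 3.3 also satisfy the hypotheses of [5, Theorem 3.2] at every feasible point. The objectives are regular, and the union of the sets $\pm\partial h_j(x)$ is closed. By (12) and regularity,
$$\{e:h_0^0(x,e)=h_1^0(x,e)=0\}=\{0\}\times\mathbb R^{m-1}.$$
This is the contingent cone of $\Omega$, so the extended Abadie constraint qualification (ACQ) of [5] holds.

The case $m=1$ also gives a Bézout-type bound, with $\kappa$ in the role of the degree.

**Corollary 3.2.** *Suppose that the constraints satisfy $(A_\rho)$, that $\Omega$ is compact, and that every feasible point is $\kappa$-subregular, where $\kappa\ge1$. Then $\Omega$ has at most $C^n(\kappa^{n-1}+(\rho\kappa)^n)$ connected components. For $\kappa\ge4$, this is sharp up to a factor $C^n$.*

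***Proof.*** Take $m=1$ and $f_1=0$. If $\Omega$ has at least $N$ components, repeated splitting of disconnected pieces partitions it into $N$ nonempty compact sets. For each $v$, every piece contains a minimizer of $-\langle v,\cdot\rangle$ on that piece, which is a local minimizer on $\Omega$. Thus $\#LW_\kappa(v)\ge N$ for all $v$, and Theorems 3.1 and 3.2 give the bound. Sharpness follows from Theorem 3.3. □

The next example shows that the multiplier bound is essential. Rule (5) can accept a set of infinite measure for every small tilt, even with convex data and $\kappa=2$.

**Example 3.1.** Let $m<n$ and $x=(y,s,t)\in\mathbb R^{n-m}\times\mathbb R\times\mathbb R^{m-1}$. Choose distinct points $r_1,r_2,\dots$ of norm at most $\frac12$ in $\mathbb R^{n-m}$. Let $I=\varnothing$, $J=[\frac12,1]$, and
$$u(y):=\tfrac14\sum_{l\ge1}2^{-l}\|y-r_l\|,\qquad h_j(x):=\tfrac j2\big(u(y)-s\big).$$
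As in [5, Example 3.1], the equalities are multiples of one another. Take the objectives from Step 3 of the proof of Theorem 3.3.

Then $(A_0)$ holds and $R=\frac12|u(y)-s|$, so every feasible point is 2-subregular. The contingent cone is described by the directional derivative of $u$, so the ACQ holds. The union of the sets $\pm\partial h_j(x)$ is compact.

The set $\partial u(r_l)$ has nonempty interior. Hence the convex cone generated by $\partial u(r_l)\times\{-1\}$ has nonempty interior in $\mathbb R^{n-m+1}$, and every vector of this space is a difference of two of its elements. Use two different indices $j$ with opposite signs, and choose $\alpha$ as in Step 3 of that proof. It follows that, for every $\|v\|\le1/m$, rule (5) holds at all the feasible points
$$(r_l,u(r_l),t),\qquad l\ge1,\quad\|t\|\le\tfrac12.$$
These points form a set of infinite $\mathcal H^{m-1}$-measure. In contrast, $K_4(v)$ contains all local weak efficient solutions and has mean measure at most $C^n$.

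The last example shows that weak convexity cannot be replaced by the Clarke regularity assumed in [5].

**Example 3.2.** Let $n=2$, $m=1$ and $f_1=0$. We use a classical zigzag construction, starting from $w_0(s)=s$ on $[0,\frac12]$.

Given $w_{k-1}$, subdivide its linear pieces into finitely many intervals $[a,b]$ on which it varies by at most $2^{-k^2}$. On each of them, let $w_k$ interpolate linearly the values
$$w_{k-1}(a),\quad w_{k-1}(b),\quad w_{k-1}(a),\quad w_{k-1}(b)$$
at four equally spaced nodes from $a$ to $b$. Then $w_k$ is $3^k$-Lipschitz and $|w_k-w_{k-1}|\le2^{-k^2}$. So the uniform limit $w$ is Hölder continuous with every exponent below 1. It takes values in $[0,\frac12]$ and agrees with $w_k$ at the nodes of $w_k$. Extend $w$ continuously by constants, put $u(s):=\int_0^sw$, and impose the single equality
$$h(x_1,x_2):=\tfrac12\big(u(x_1)-x_2\big)=0.$$
The function $h$ is 1-Lipschitz and $C^1$, hence regular, and every feasible point is 2-subregular.

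Let $c\in(0,\frac12)$ differ from the countably many values at nodes. By induction, $w_k$ crosses the level $c$ upwards on at least $2^k$ of its linear pieces. On each such piece $[a,b]$ we have $w(a)<c<w(b)$, so $u(s)-cs$ has a local minimizer in $(a,b)$.

For $v_2<0$, the objective on $\Omega$ equals $|v_2|(u(x_1)-cx_1)$ with $c=v_1/|v_2|$. Therefore $LW_2(v)$ is infinite for almost every $v\in B$ with $0<v_1<-v_2/2$. For these tilts, no necessary condition can leave finitely many candidates.

## LIST OF ABBREVIATIONS

ACQ: Abadie constraint qualification

KKT: Karush-Kuhn-Tucker

PLV: Pshenichnyi-Levin-Valadier
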